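\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{\textbf{A Critical Size Ratio for Testing Cross-Sectional Dependence from Cluster Totals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variation in cluster sizes has been proposed as a means of telling weak within-cluster dependence from semi-strong and strong dependence. This paper asks how much variation is needed by tests that use only cluster totals and sizes, when the errors share a stationary covariance of unknown scale. For sizes between $N$ and $\rho N$, with $N$ large, there is a critical ratio $\rho^*$, and $1.906<\rho^*<2$. Below it, a Gaussian random-effects model gives exactly the same distribution of totals as a weakly dependent model whose condition number is bounded in terms of $\rho$ alone. No number of clusters then gives power above size. Above it, with uniformly distributed sizes and totals of bounded kurtosis, $G$ clusters separate random effects from all weakly dependent models with condition number $o(\min\{G^{3/4},N^{3/2}\})$, and this order is optimal. Semi-strong dependence arising from a spectral pole of order $\beta$ can be imitated at every ratio, with a condition number of order $\rho^\beta$.
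\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Observations from the same school, village or firm tend to have correlated errors, and the precision of a regression estimate depends on the strength of this correlation \citep{moulton,cameron}. The strength is commonly graded as weak, semi-strong or strong by the growth of the largest eigenvalue of the covariance matrix \citep{chudik,bailey}. In a panel, repeated observations reveal the grade. In a single cross-section each cluster is seen once, and some other source of information is required.

One such source is the way in which the variance of a group total changes with the size of the group. The idea goes back to studies of crop yields \citep{smith,whittle}. It underlies the variance plot for long memory \citep[see][]{oesting}, diagnostics for grouped data \citep{dickens,solon}, and the identification of social interactions by variance contrasts \citep{graham}. \citet{dey} use it to test for weak dependence. They regress the normalized squared cluster score on cluster size, and they show that the Wald statistic is asymptotically chi-square when the slope is zero. Their conditions on the sizes allow the ratio of the largest to the smallest to be arbitrarily close to one. However, weak dependence only keeps the normalized variance between two constants. It does not make the slope zero. This leaves open whether any procedure of this kind can test weak dependence itself, and which sizes it would need.

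We answer this question for all tests based on cluster totals and sizes. We work in a setting that favours such tests: the observations in each cluster are ordered, and all clusters have the same stationary covariance, of unknown scale. For sizes in $[N,\rho N]$, the answer changes at a constant $\rho^*$ with $1+\pi/\sqrt{12}\le\rho^*<2$. If $\rho<\rho^*$ and $N$ is large, a weakly dependent Gaussian sequence reproduces the totals of a Gaussian random-effects model exactly, and its condition number does not grow with $N$ or with the number of clusters $G$. If $\rho>\rho^*$, the sizes are uniform and the totals have bounded kurtosis, a weighted average of squared totals separates the two hypotheses for condition numbers of smaller order than $\min\{G^{3/4},N^{3/2}\}$. No test improves this order. Both results extend to more general sets of sizes, where arithmetic matters more than spread. Against semi-strong dependence, no bounded ratio is sufficient.

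The closest impossibility results are those of \citet{kojevnikov}, who show that the long-run variance cannot be consistently estimated when one cluster holds a non-negligible share of the sample. Our lower bounds hold with arbitrarily many clusters, none of which is dominant. For a single time series, \citet{potscher} gives lower bounds for estimating persistence, and \citet{muller} shows that I(0) and I(1) processes cannot be consistently discriminated. Here there are independent replications, the eigenvalue bounds under the null can be held fixed, and testability depends on the design. Tests for the level of clustering \citep{ibragimov,mackinnon} use data from inside the clusters and are not subject to our bounds. The constant $\rho^*$ solves an extremal problem for compactly supported positive definite functions, a subject that goes back to \citet{boas}. \citet{manov} studies such functions that are affine near the origin. We have not found our extremal problem in that literature.

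Section \ref{sec:method} sets out the model and states the results. Section \ref{sec:examples} gives explicit examples, and Section \ref{sec:conclusion} concludes. The proofs are in \ref{app}.

\section{Methodology}\label{sec:method}

\subsection{Model and dependence structure}

Let $Y_{gi}=\mu+\epsilon_{gi}$ for $i=1,\dots,N_g$ and $g=1,\dots,G$, with $\mu$ unknown. Write
\[
T_g=\sum_{i=1}^{N_g}Y_{gi},\qquad \hat\mu=\frac{\sum_gT_g}{\sum_gN_g},\qquad Z_g=\frac{(T_g-N_g\hat\mu)^2}{N_g}.
\]
By a \emph{test} we mean any possibly randomized function of $(N_g,T_g)_{g\le G}$. In this model, the Wald test of \citet{dey} and the two-step procedure in their Remark 8 are functions of $(N_g,Z_g)_{g\le G}$, so both are covered.

\begin{assumption}\label{as:stat}
Given the sizes, the clusters are independent, and $(\epsilon_{g1},\dots,\epsilon_{gN_g})$ are consecutive terms of a mean-zero covariance-stationary sequence. Its autocovariance function $r$ is the same for all clusters and does not depend on the realized sizes.
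\end{assumption}

Let $\Omega_n$ be the covariance matrix of a cluster of size $n$, and let $V(n)=\mathbf 1'\Omega_n\mathbf 1$ be the variance of its total. For an even function $u$ on $[-\pi,\pi]$, put $\av{u}=(2\pi)^{-1}\int_{-\pi}^{\pi}u(\lambda)\,d\lambda$ and $\hat u(l)=\av{u\cos l\lambda}$. Define
\[
F_n(\lambda)=\frac{1-\cos n\lambda}{1-\cos\lambda}=\sum_{l\in\mathbb Z}(n-|l|)_+\cos l\lambda,\qquad V_u(n)=\av{uF_n}.
\]
If $r=\hat f$, so that $f$ is the spectral density, then $V=V_f$.

\begin{definition}\label{def:classes}
Let $\kappa\ge1$, $L\ge1$ and $0<\beta<1$. Each class below consists of the models that satisfy the stated condition for some scale $b>0$.
\begin{enumerate}
\item \textbf{Weak dependence}, $\mathcal W(\kappa)$: $r=\hat f$ with $b\le f\le\kappa b$.
\item \textbf{Semi-strong dependence}, $\mathcal M(\beta,L)$: $r=\hat f$ with $b|\lambda|^{-\beta}\le f(\lambda)\le Lb|\lambda|^{-\beta}$.
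\item \textbf{Strong dependence}, $\mathcal S(L)$: $r=b+\hat f$ with $b/L\le f\le Lb$.
\end{enumerate}
\end{definition}

In $\mathcal W(\kappa)$, the eigenvalues of $\Omega_n$ lie in $[b,\kappa b]$ for every $n$. We call $\kappa$ the condition number. A member of $\mathcal S(L)$ is a cluster random effect plus weakly dependent noise. Equicorrelation is the case of constant $f$, for which $V(n)$ is proportional to $n^2+sn$ with $s=f/b$.

\begin{remark}
In the three classes, both $\lambda_{\max}(\Omega_n)$ and $V(n)/n$ are of exact order $b$, $bn^\beta$ and $bn$, respectively. Thus Definition 1 and Assumption 3 of \citet{dey} are satisfied. In particular, our lower bounds do not come from dependence that cancels in the cluster total.
\end{remark}

\begin{remark}
The lower bounds use Gaussian errors, and so apply to every larger model. They also apply with regressors that are constant within clusters, because the scores are then functions of the totals. It is essential that the scale is unknown, or that the test is invariant to the units of measurement. The bounds do not cover a test that compares $Z_g$ with a within-cluster sample variance.
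\end{remark}

\subsection{Rigid sets and the critical ratio}

Stationarity implies $V(2n)\le4V(n)$. A pure random effect attains equality. Under weak dependence the gap $4V(n)-V(2n)$ is at least $2bn$, since it is the variance of the difference between two adjacent totals. The sizes $n$ and $2n$ can therefore separate the hypotheses. The next definition describes the sets of relative sizes that support an inequality of this type.

\begin{definition}\label{def:rigid}
A nonempty compact set $A\subset(0,\infty)$ is \textbf{rigid} if there is a real, even, continuous, compactly supported, positive definite function $\psi$ on $\mathbb R$, with $\psi(0)=1$ and $\int\psi=0$, that is affine on each connected component of $(0,\infty)\setminus A$. The \textbf{critical ratio} is
\[
\rho^*=\inf\{\rho>1:[1,\rho]\text{ is rigid}\}.
\]
\end{definition}

Rescaling or enlarging a set preserves rigidity. For a finite signed measure $w$ on $A$, let
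\begin{equation}\label{eq:pw}
p_w(x)=\int(1-\cos xt)\,w(dt),\qquad \psi_w(y)=\int(t-|y|)_+\,w(dt).
\end{equation}
The Fourier transform of $\psi_w$ is $2p_w(x)/x^2$, and $\int\psi_w=\int t^2\,w(dt)$. Hence $A$ is rigid if it carries a nonzero $w$ with
\begin{equation}\label{eq:cert}
\int t^2\,w(dt)=0\qquad\text{and}\qquad p_w\ge0 .
\end{equation}
For $w=4\delta_1-\delta_2$ we have $p_w(x)=2(1-\cos x)^2$, so $\rho^*\le2$. One might expect equality, because no size in a shorter interval is the sum of two others. This is not so.

\begin{proposition}\label{prop:rho}
The critical ratio satisfies $1.906<1+\pi/\sqrt{12}\le\rho^*<2$.
\end{proposition}

\subsection{Lower bounds and a test that attains them}

Our first theorem applies, in particular, to $A=[1,\rho]$ with $\rho<\rho^*$. Throughout, $N$ and $n$ are positive integers.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{as:stat} hold, and let $A\subset(0,\infty)$ be a nonempty compact set that is not rigid. There are $\kappa<\infty$ and $\delta>0$, depending only on $A$, with the following properties.
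\begin{enumerate}
\item[(a)] For all $N\ge N_0(A,L)$, every model in $\mathcal S(L)$ has a counterpart in $\mathcal W(\kappa)$ with the same $V(n)$ for all $n$ with $\operatorname{dist}(n/N,A)\le\delta$. Hence, for any number of clusters of such sizes, the power of any test against any Gaussian member of $\mathcal S(L)$ is at most its size over $\mathcal W(\kappa)$.
\item[(b)] For every $s>0$, there are a single model in $\mathcal W(\kappa)$ and integers $M_1<M_2<\cdots$ such that $V(n)=(n^2+sn)/M_j$ for all $j$ and all $n\in M_jA$.
\end{enumerate}
\end{theorem}

In part (a) the null model changes with $N$. Part (b) removes this feature for tests that are invariant to the origin and units of $Y$, as those of \citet{dey} are. Along the sequence $M_j$, such a test has the same rejection probability under one fixed weakly dependent Gaussian sequence as under one fixed equicorrelated Gaussian sequence.

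We now turn to rigid designs. The positive result needs two further conditions.

\begin{assumption}\label{as:sizes}
The set $A\subset(0,\infty)$ is a fixed finite union of nondegenerate compact intervals. The sizes are independent and uniform on the integers in $NA$.
\end{assumption}

\begin{assumption}\label{as:moments}
For a fixed $K_0$, $\mathbb E[(T_g-N_g\mu)^4\mid N_1,\dots,N_G]\le K_0V(N_g)^2$.
\end{assumption}

Suppose that the interior of $A$ contains a rigid set, as it does for $A=[1,\rho]$ with $\rho>\rho^*$. Lemma \ref{lem:weight} then gives a smooth function $w$, supported in the interior of $A$, and a constant $c_w>0$ such that
\begin{equation}\label{eq:weight}
\int t^2w(t)\,dt=0,\qquad p_w(x)\ge c_w\min\{x^4,1\}.
\end{equation}
For $A=[1,\rho]$ with $\rho>2$, one may take $w(t)=4\chi(t)-\frac12\chi(t/2)$, where $\chi$ is a smooth probability density compactly supported in $(1,\rho/2)$. The proposed statistic is
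\[
R=\frac{\sum_{g=1}^Gw(N_g/N)\,N_gZ_g}{\sum_{g=1}^GN_gZ_g}.
\]
It is close to zero under strong dependence and positive under weak dependence. We reject weak dependence when $R\le\tau$.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:stat}--\ref{as:moments} hold, and let the interior of $A$ contain a rigid set. Fix $L$, let $G,N\to\infty$, allow $\kappa$ and $\tau$ to vary with them, and put $\Delta=G^{-1/2}+N^{-1}$.
\begin{enumerate}
\item[(a)] If $\tau/\Delta\to\infty$ and $\tau\kappa^{2/3}\to0$, then $\mathbb P(R\le\tau)$ tends to zero uniformly over $\mathcal W(\kappa)$ and to one uniformly over $\mathcal S(L)$. Such a $\tau$ exists whenever $\kappa/\min\{G^{3/4},N^{3/2}\}\to0$.
\item[(b)] If $\kappa/\min\{G^{3/4},N^{3/2}\}\to\infty$, there are Gaussian models in $\mathcal W(\kappa)$ and $\mathcal S(L)$ for which the total variation distance between the laws of $(N_g,T_g)_{g\le G}$ tends to zero.
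\end{enumerate}
\end{theorem}

\begin{remark}
The choice $\tau=\sqrt\Delta$ works for every fixed $\kappa$ and $L$, so neither has to be known. Thus, under Assumptions \ref{as:stat}--\ref{as:moments} with $A=[1,\rho]$, one test is consistent for all these pairs of hypotheses if $\rho>\rho^*$, and no test is if $\rho<\rho^*$.
\end{remark}

Semi-strong dependence behaves differently.

\begin{theorem}\label{thm:semi}
Let Assumption \ref{as:stat} hold, fix $\beta$ and $L$, and let $2\le N\le M$ be integers.
\begin{enumerate}
\item[(a)] For a constant $K=K(\beta,L)$, every model in $\mathcal M(\beta,L)$ has a counterpart in $\mathcal W(K(M/N)^\beta)$ with the same $V(n)$ for $N\le n\le M$.
\item[(b)] Suppose that the errors are Gaussian and $\kappa/(M/N)^\beta\to0$. Then two clusters of size $N$ and two of size $M$ suffice to test $\mathcal W(\kappa)$ against $\mathcal M(\beta,L)$, with both error probabilities tending to zero uniformly.
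\end{enumerate}
\end{theorem}

With Gaussian errors, the order of the condition number that can be ruled out is therefore $(M/N)^\beta$, whether there are four well-chosen clusters or arbitrarily many.

\section{Examples and Implications}\label{sec:examples}

\subsection{An explicit imitation}

The proof of Theorem \ref{thm:exact} is not constructive. There is a simple formula if $N<M<3N/2$ and the eigenvalue bounds are required only for sizes up to $M$. Let
\[
r(0)=1+\frac sN,\qquad r(N)=\frac12+\frac1{2N},\qquad r(l)=\frac1N\quad(N<l<M),
\]
and $r(l)=0$ for $0<l<N$. For $N\le n\le M$,
\[
V(n)=n+\frac{sn}N+(n-N)\Big(1+\frac1N\Big)+\frac{(n-N)(n-N-1)}N=\frac{n^2+sn}{N}.
\]
No observation has neighbours at distance $N$ or more on both sides, so every off-diagonal row sum is at most $M/N-1/2$. Take $N=100$, $M=125$ and $s=1$. All eigenvalues then lie in $[0.26,1.76]$. Yet, for Gaussian errors, the totals have exactly the law that arises when every pair in a cluster has correlation $1/2$.

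\subsection{Which designs are informative}

For finite $A$, the function in Definition \ref{def:rigid} is piecewise linear, so \eqref{eq:cert} is also necessary for rigidity. It follows that $\{1,a\}$, with $a>1$, is rigid exactly when $a$ is an integer. If it is, take $w=a^2\delta_1-\delta_a$ and use $|\sin ay|\le a|\sin y|$. If it is not, evaluating $p_w$ at $2\pi$ and $2\pi/a$ shows that both weights are nonnegative, and \eqref{eq:cert} forces them to vanish. Thus sufficiently narrow bands of sizes around $N$ and $10.5N$ fall under Theorem \ref{thm:exact}, while bands around $N$ and $2N$ fall under Theorem \ref{thm:rate}. The variance of the sizes does not decide testability.

\citet{dey} suggest applying their test to artificially unbalanced panels. Suppose that this is done by shortening the series and keeping one total from each. Proposition \ref{prop:rho} shows that, to escape Theorem \ref{thm:exact}, some series must lose more than $47\%$ of their observations.

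Their simulations use sizes from $50$ to $120$, and the ratio $2.4$ exceeds $\rho^*$. A large ratio does not, however, make the slope test valid over $\mathcal W(\kappa)$. The density $f=1+\frac12\cos N\lambda$ belongs to $\mathcal W(3)$ and gives $V(n)/n=3/2-N/(2n)$ for $n\ge N$. Take Gaussian errors and uniform sizes on $[N,\rho N]$, with any $\rho>1$. As $G,N\to\infty$, the sample covariance of $N_g/N$ and $Z_g$ has a positive limit and its robust standard error is $O_P(G^{-1/2})$, so the Wald statistic diverges. This does not contradict their Theorem 2.1, which assumes a zero slope.

\subsection{Clusters in the plane}

Let the clusters be $n\times n$ squares from a stationary field on $\mathbb Z^2$, with $N\le n\le\rho N$ and $\rho<\rho^*$. Let $h_N$ be as in Lemma \ref{lem:mimic}. The spectral density $N^2h_N(\lambda_1)h_N(\lambda_2)+s$ has a bounded condition number. It gives the total the variance $n^4+sn^2$, which is that of $n^2$ equicorrelated observations. The impossibility therefore extends to all size ratios below $(\rho^*)^2$, which exceeds $3.63$.

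\section{Conclusion}\label{sec:conclusion}

We studied tests of within-cluster dependence that use only totals and sizes, under a common stationary covariance of unknown scale. To separate weak dependence with an unspecified condition number from a random effect, the largest clusters must be nearly twice as large as the smallest. When the sizes are uniform over an interval with ratio above $\rho^*$, a linear contrast of squared totals rules out condition numbers up to the optimal order. Against semi-strong dependence, that order is set by the range of the sizes and cannot be raised by adding clusters.

We have not determined the exact value of $\rho^*$, and the theorems do not cover $\rho=\rho^*$. Sharp thresholds for spatial clusters, and for regressors that vary within clusters, also remain open.

\appendix
\section{Proofs}\label{app}

We write $a_-=\min A$ and $a_+=\max A$. The constants $K$ and $c$ are positive and may change from line to line. On $[-\pi,\pi]$ we have $0\le F_n\le\min\{n^2,\pi^2/\lambda^2\}$. Since $V_u(n)=\sum_l(n-|l|)_+\hat u(l)$, it depends only on the coefficients of order below $n$. If $u$ is an even trigonometric polynomial of degree at most $n$, then
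\begin{equation}\label{eq:affine}
V_u(n)=n\,u(0)-\sum_l|l|\,\hat u(l).
\end{equation}
In particular, $C_l(\lambda)=\cos l\lambda-\cos2l\lambda$ has $V_{C_l}(n)=l$ for $n\ge2l$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:rho}}]
\emph{Step 1: the lower bound.} Let $\rho=1+2\theta$ with $0<2\theta<\pi/\sqrt{12}$. Suppose that $\psi$ satisfies Definition \ref{def:rigid} for $[1,\rho]$. It vanishes beyond $\rho$ and is affine on $[0,1]$, so
\[
0=\int\psi=\psi(0)+\psi(1)+2\int_1^\rho\psi=:Q(\psi).
\]
We use the factorization theorem of \citet{boas}: a continuous positive definite function that vanishes outside $[-\rho,\rho]$ equals $\int\phi(y+\cdot)\overline{\phi(y)}\,dy$ for some $\phi\in L^2$ that vanishes outside $[0,\rho]$. As $\psi$ is real, it is the sum of the autocorrelations of the real and imaginary parts of $\phi$. We obtain a contradiction by showing that $Q>0$ at the autocorrelation of every nonzero real $\phi\in L^2[0,\rho]$.

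Let $\phi_1,\phi_2,\phi_3$ be the restrictions of $\phi$ to $[0,2\theta]$, $[2\theta,1]$ and $[1,\rho]$. Translate $\phi_1$ and $\phi_3$ to $[-\theta,\theta]$. On $L^2[-\theta,\theta]$ define $Su(z)=\int\operatorname{sgn}(z-y)u(y)\,dy$. This operator is antisymmetric, exchanges even and odd functions, and has norm at most $2\theta<1$. The autocorrelation equals $(\phi_1,\phi_3)$ at $1$, and its integral over $[1,\rho]$ is $\iint_{y<z}\phi_1(y)\phi_3(z)\,dy\,dz$. Hence
\[
Q=\sum_{i=1}^3\|\phi_i\|^2+(\phi_1,\phi_3)+\int\phi_1\int\phi_3+(S\phi_1,\phi_3).
\]
Let $e_\pm$ and $o_\pm$ be the even and odd parts of $(\phi_1\pm\phi_3)/2$. Expanding and completing a square gives
\begin{align*}
Q=\|\phi_2\|^2&+\Big[3\|e_+\|^2+\|o_-\|^2-2(Se_+,o_-)+\Big(\int e_+\Big)^2\Big]\\
&+3\big\|o_++\tfrac13Se_-\big\|^2+\Big[\|e_-\|^2-\tfrac13\|Se_-\|^2-\Big(\int e_-\Big)^2\Big].
\end{align*}
Since $\|S\|<1$, the first bracket is positive unless $e_+=o_-=0$. For the second, put $H(z)=\int_0^ze_-$ and $\omega=2/\sqrt3$. Then $Se_-=2H$, and half of the bracket equals
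\begin{align*}
&\int_0^\theta(H'^2-\omega^2H^2)-2H(\theta)^2\\
&\qquad=\int_0^\theta\big(H'(z)-\omega\cot(\omega z)H(z)\big)^2dz+\big(\omega\cot(\omega\theta)-2\big)H(\theta)^2 .
\end{align*}
This is an integration by parts, in which the boundary term at zero vanishes because $H(z)^2=o(z)$. Since $\omega\theta<\pi/6$, we have $\omega\cot(\omega\theta)>2$. The expression is therefore nonnegative. It is zero only if $H$ is a multiple of $\sin\omega z$ and $H(\theta)=0$, that is, only if $e_-=0$. Thus $Q\ge0$, with equality only for $\phi=0$.

\medskip\noindent
\emph{Step 2: spreading the atom of $4\delta_1-\delta_2$ at $1$.} For small $\alpha>0$, let $2\xi$ have density $\alpha s^{\alpha-1}$ on $(0,1)$, and let $\nu$ be the law of $1+\xi$. Put $c_\alpha=4/\mathbb E(1+\xi)^2$. Since $\mathbb E\xi\le\alpha$, we have $c_\alpha=4-O(\alpha)\in[3,4]$. The measure $w=c_\alpha\nu-\delta_2$ has zero second moment. We claim that, for small $\alpha$, the continuous function $p_w(x)/x^4$ is positive on $[0,\infty)$.

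With the entire function $\zeta(y)=(1-\cos y-y^2/2)/y^4$,
\begin{equation}\label{eq:quartic}
p_w(x)/x^4=\int t^4\zeta(xt)\,w(dt).
\end{equation}
As $\alpha\to0$, this converges uniformly on $[0,1]$ to the positive function $2(1-\cos x)^2/x^4$. This proves the claim on $[0,1]$.

For $x\ge1$, put $y=x/2$ and $u+\mathrm iv=\mathbb Ee^{\mathrm ix\xi}=\alpha\int_0^1s^{\alpha-1}e^{\mathrm iys}ds$. Split this integral at $\min\{1,1/y\}$. On the first part, the cosine integral is nonnegative and the sine integral lies in $[0,1]$. On the second part, both are at most $2$ in absolute value, by the second mean value theorem. Using also $s^{\alpha-1}\ge1$, we get
\[
|v|\le3\alpha,\qquad u\ge-2\alpha,\qquad 1-u\ge\alpha\Big(1-\frac{\sin y}{y}\Big)\ge\frac{\alpha}{25}.
\]
Let $z=1-\cos x$, so that $1-\cos2x=4z-2z^2$ and $|\sin x|\le\sqrt{2z}$. For an absolute constant $K_1$,
\begin{align*}
p_w(x)&=c_\alpha(1-u)(1-z)+2z^2+(c_\alpha-4)z+c_\alpha v\sin x\\
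&\ge c_\alpha(1-u)(1-z)+2z^2-K_1\alpha\sqrt z .
\end{align*}
Fix $z_0\in(0,1/2]$ with $K_1\sqrt{z_0}<3/50$. If $z\le z_0$, the right side is at least $\alpha(3/50-K_1\sqrt{z_0})$. If $z_0\le z\le1$, it is at least $2z_0^2-K_1\alpha$. If $1\le z\le2$, it is at least $2z^2-4(z-1)-O(\alpha)\ge2-O(\alpha)$. All three bounds are positive for small $\alpha$, which proves the claim. Fix such an $\alpha$.

\medskip\noindent
\emph{Step 3: moving the atom at $2$.} For $1.9\le\rho<2$, let $w_\rho=c_\alpha\nu-4\rho^{-2}\delta_\rho$. It is supported in $[1,\rho]$ and has zero second moment. By the Riemann--Lebesgue lemma, there is an $x_1$ with $|\mathbb Ee^{\mathrm ix\xi}|\le1/5$ for $x\ge x_1$. For these $x$, $p_{w_\rho}(x)\ge12/5-8/1.9^2>0$. By \eqref{eq:quartic}, $p_{w_\rho}(x)/x^4\to p_w(x)/x^4$ uniformly on $[0,x_1]$ as $\rho\uparrow2$. Hence $w_\rho$ satisfies \eqref{eq:cert} for some $\rho<2$.
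\end{proof}

The next lemma starts from the separation argument of the classical Markov moment problem \citep{krein}, and then passes to a scaling limit.

\begin{lemma}\label{lem:mimic}
If $A$ is not rigid, there is a positive integer $J$ with the following property. For every $N\ge J$, some even function $h_N$ with $1/J\le h_N\le J$ satisfies $V_{h_N}(n)=n^2/N$ whenever $\operatorname{dist}(n/N,A)\le1/J$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mimic}}]
Suppose that, for every $J$, the property fails at some $N\ge J$. We consider $J\ge2/a_-$ and construct a function as in Definition \ref{def:rigid}.

\medskip\noindent
\emph{Step 1: separation.} Let $\mathcal N$ be the finite set of $n$ with $\operatorname{dist}(n/N,A)\le1/J$. The vectors $(V_h(n))_{n\in\mathcal N}$, for even $h$ with $1/J\le h\le J$, form a convex set that does not contain $(n^2/N)_{n\in\mathcal N}$. So there is a nonzero vector $(w_n)$ such that $P=\sum_nw_nF_n$ satisfies $\sum_nw_nn^2/N\le\av{hP}$ for all such $h$. The $F_n$ have distinct degrees, so $P\ne0$, and we normalize it by $\av{|P|}=1$. Let $d_J=\av{P_-}$, where $P_-$ is the negative part, and define
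\[
\psi_J(x)=\sum_{n\in\mathcal N}w_n(n-N|x|)_+ .
\]
This function interpolates the values $\psi_J(l/N)=\hat P(l)$ linearly. Hence $|\psi_J|\le1$ and $\psi_J(0)=1-2d_J$. It vanishes outside $[-a_+-1,a_++1]$, and $\int\psi_J=\sum_nw_nn^2/N$. Taking $h=1/J$ where $P>0$ and $h=J$ elsewhere gives
\[
-2(a_++1)\le\int\psi_J\le\frac1J-Jd_J .
\]
Thus $d_J\to0$ and $\limsup_J\int\psi_J\le0$.

\medskip\noindent
\emph{Step 2: compactness.} The function $\psi_J$ is affine on $[0,a_-/2]$, with slope at most $4/a_-$ in absolute value. Let $x,y\in\mathbb Z/N$ with $|x-y|\le a_-/2$. By the Cauchy--Schwarz inequality and $|P|=P+2P_-$,
\begin{align*}
|\psi_J(x)-\psi_J(y)|^2&\le2\big\langle|P|\,\{1-\cos(N(x-y)\lambda)\}\big\rangle\\
&\le2\{\psi_J(0)-\psi_J(x-y)\}+8d_J\le\frac{8|x-y|}{a_-}+8d_J .
\end{align*}
Since $d_J\to0$ and $N\to\infty$, the sequence $(\psi_J)$ is equicontinuous. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to an even, continuous, compactly supported $\psi$ with $\psi(0)=1$ and $\int\psi\le0$. On any compact interval in $(0,\infty)\setminus A$, the $\psi_J$ are eventually affine, and hence so is $\psi$.

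For points $x_i\in\mathbb Z/N$ and complex numbers $z_i$,
\[
\sum_{i,j}z_i\bar z_j\psi_J(x_i-x_j)=\Big\langle P\,\Big|\sum_iz_ie^{\mathrm iNx_i\lambda}\Big|^2\Big\rangle\ge-d_J\Big(\sum_i|z_i|\Big)^2 .
\]
Approximating arbitrary points by grid points shows that $\psi$ is positive definite. Its Fourier transform is then nonnegative, so $\int\psi=0$. Therefore $A$ is rigid, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
Take $J$ and $h_N$ from Lemma \ref{lem:mimic}, and set $\delta=1/J$ and $\kappa=4J^2$.

(a) Let $r=b+\hat f$ belong to $\mathcal S(L)$, so that $V(n)=bn^2+V_f(n)$. For $N\ge\max\{J,L\}$, the density $bNh_N+f$ takes values in $[bN/J,2bNJ]$ and gives the same $V(n)$ at the stated sizes. Under either Gaussian model, the totals are independent given the sizes, and normal with means $N_g\mu$ and variances $V(N_g)$.

(b) Call an even $f$ admissible if $1/(2J)<\inf f\le\sup f<2J$. We first prove the following claim. Given an admissible $f_0$ and a positive integer $m_0$, for all large $N$ there is an admissible $f$ with $\hat f(l)=\hat f_0(l)$ for $|l|\le m_0$ and $V_f(n)=(n^2+sn)/N$ for $n\in NA$.

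Choose $\eta>0$ so that $f_0$ and all the $h_N$ take values in $I=[1/(2J)+\eta,2J-\eta]$. For $m>m_0$, let $k=F_m/m^2$. Then $0\le k\le1$, $k(0)=1$ and $\av k=1/m$. Let $\sigma$ be the Fej\'er mean of $f_0$, with coefficients $(1-|l|/m)_+\hat f_0(l)$. Both $\sigma$ and
\[
f_1=kh_N+(1-k)\sigma
\]
take values in $I$. For $|l|\le m_0$, $\hat f_1(l)-\hat f_0(l)=O(1/m)$ uniformly in $N$. Let $q_0$ be the Fourier partial sum of order $m_0$ of $f_0-f_1$, and put
\[
q=q_0+\{s/N-q_0(0)\}\cos((m_0+1)\lambda).
\]
Fix $m$ so large that $|q|\le\eta/2$ for all large $N$. The function $f_1+q$ has the required coefficients.

The polynomial $(1-k)\sigma+q$ has degree at most $2m$, is bounded uniformly in $N$, and equals $s/N$ at zero. By \eqref{eq:affine}, its contribution to $V_{f_1+q}(n)$, for $n\ge2m$, is $sn/N$ plus a bounded term that does not depend on $n$. Next, $F_n\cos l\lambda=\frac12(F_{n+l}+F_{n-l})-F_{|l|}$, where $F_0=0$. For $n\in NA$ and large $N$, this gives
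\[
V_{kh_N}(n)=\sum_{|l|<m}\hat k(l)\{V_{h_N}(n+l)-V_{h_N}(|l|)\}
=\frac{n^2}N+\sum_{|l|<m}\hat k(l)\Big\{\frac{l^2}N-V_{h_N}(|l|)\Big\}.
\]
Therefore $V_{f_1+q}(n)=(n^2+sn)/N+e_N$ on $NA$, where $e_N=O(1)$ does not depend on $n$. With $l=\lfloor Na_-/2\rfloor$, the function $f=f_1+q-(e_N/l)C_l$ proves the claim.

Start from $f=1$ and apply the claim repeatedly. After choosing $M_j$, take $m_0\ge M_ja_+$ at the next stage, so that the variances already fixed are preserved. A weak limit point in $L^2$ of the resulting densities takes values in $[1/(2J),2J]$ and has all the required variances.
\end{proof}

\begin{lemma}\label{lem:weight}
If the interior of $A$ contains a rigid set, there is an infinitely differentiable $w$, compactly supported in the interior of $A$, that satisfies \eqref{eq:weight}.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:weight}}]
Let $B$ be the rigid set and $\psi$ its function from Definition \ref{def:rigid}. Let $\chi$ be a smooth probability density supported so close to $1$ that $(\operatorname{supp}\chi)\cdot B$ lies in the interior of $A$. The function $\tilde\psi(y)=\int\psi(y/s)\chi(s)\,ds$ is positive definite and compactly supported, with $\tilde\psi(0)=1$ and integral zero. The substitution $s=y/t$ shows that it is smooth on $(0,\infty)$. Its second derivative $w_0$ there is supported in $(\operatorname{supp}\chi)\cdot B$, and $\tilde\psi=\psi_{w_0}$ in the notation of \eqref{eq:pw}. Hence $\int t^2w_0=0$ and
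\[
\frac{2p_{w_0}(x)}{x^2}=\int s\,\Psi(sx)\chi(s)\,ds,
\]
where $\Psi\ge0$ is the Fourier transform of $\psi$. Since $\Psi$ is entire and not identically zero, $p_{w_0}(x)>0$ for $x\ne0$.

As $|x|\to\infty$, $p_{w_0}(x)\to\int w_0=-\tilde\psi'(0+)$. This limit is positive. Otherwise $\tilde\psi$, which is affine to the right of zero, would equal one near zero, and positive definiteness would make it constant. Thus $p_{w_0}$ is bounded away from zero outside each neighbourhood of the origin.

Choose a smooth $w_1$, compactly supported in the interior of $A$, with $\int t^2w_1=0$ and $\int t^4w_1=-24$. Then $p_{w_1}$ is bounded and equals $x^4+O(x^6)$ near zero. For small $\eta>0$, $w=w_0+\eta w_1$ satisfies \eqref{eq:weight}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
Let $\mathcal N=NA\cap\mathbb Z$, $\bar V=\max_{n\in\mathcal N}V(n)$ and $D=N^{-1}\sum_nw(n/N)V(n)$. The ratio $N/|\mathcal N|$ has a finite positive limit. We may take $b=1$, because $R$ does not depend on the scale.

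\medskip\noindent
\emph{Step 1: sampling error.} Put $U_g=T_g-N_g\mu$ and $\bar U=G^{-1}\sum_gU_g$. Then $|N_g(\hat\mu-\mu)|\le(a_+/a_-)|\bar U|$ and $\mathbb E\bar U^2\le\bar V/G$. By the Cauchy--Schwarz inequality, $\mathbb E|N_gZ_g-U_g^2|\le K\bar VG^{-1/2}$. Apply Chebyshev's inequality, first given the sizes and then to the sizes. By Assumptions \ref{as:stat}--\ref{as:moments},
\begin{equation}\label{eq:lln}
\begin{aligned}
\frac1G\sum_gw(N_g/N)N_gZ_g&=\frac N{|\mathcal N|}D+O_P(\bar VG^{-1/2}),\\
\frac1G\sum_gN_gZ_g&=\mathbb EV(N_1)+O_P(\bar VG^{-1/2}),
\end{aligned}
\end{equation}
uniformly over the models.

\medskip\noindent
\emph{Step 2: power.} In $\mathcal S(L)$, $V(n)=n^2+O(n)$. A Riemann sum and \eqref{eq:weight} give $N^{-1}\sum_nw(n/N)n^2=O(N)$. Hence $D=O(N)$, while $\bar V$ and $\mathbb EV(N_1)$ are of exact order $N^2$. By \eqref{eq:lln}, $R=O_P(\Delta)=o_P(\tau)$ uniformly.

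\medskip\noindent
\emph{Step 3: size.} Let $1\le f\le\kappa$, and put $\varphi(x)=\int w(t)\cos(xt)\,dt$. With $x=N\lambda$, Poisson summation gives
\[
\frac1N\sum_nw(n/N)(1-\cos n\lambda)=p_w(x)+E_N(x),
\]
where $E_N(x)=\sum_{j\ne0}\{\varphi(2\pi jN)-\varphi(x+2\pi jN)\}$. Both $\varphi(y)$ and $\varphi''(y)$ are $O(y^{-2})$, and $E_N$ is even and vanishes at zero. Thus $|E_N(x)|\le KN^{-2}\min\{x^2,1\}$ for $|x|\le\pi N$. Define
\[
I_0=N\int_{-\pi N}^{\pi N}f(x/N)\min\{1,x^{-2}\}\,dx,\qquad
I_1=N\int_{-\pi N}^{\pi N}f(x/N)\min\{x^2,x^{-2}\}\,dx .
\]
The bound on $F_n$ gives $\bar V\le KI_0$. Since $2\lambda^2/\pi^2\le1-\cos\lambda\le\lambda^2/2$, \eqref{eq:weight} gives $D\ge cI_1-KN^{-2}I_0$. Also $I_1\ge2N/3$. Splitting $I_0$ at $|x|=\kappa^{-1/3}$, we find
\[
I_0\le2N\kappa^{2/3}+\kappa^{2/3}I_1\le4\kappa^{2/3}I_1 .
\]
The conditions in (a) imply $\kappa^{2/3}\Delta\to0$. So, eventually, $D\ge c\kappa^{-2/3}\bar V$. By \eqref{eq:lln}, $R\ge c\kappa^{-2/3}>\tau$ with probability tending to one, uniformly. This proves (a).

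\medskip\noindent
\emph{Step 4: the lower bound.} Take the Gaussian member of $\mathcal S(L)$ with $b=1$ and $f=1$. Its variance function is $V^*(n)=n^2+n$. For $0<\eta\le\pi$, the function $u_\eta=(\pi/\eta)\mathbf 1\{|\lambda|\le\eta\}$ satisfies $0\le1-\hat u_\eta(l)\le l^2\eta^2/6$. Let $M=\lfloor Na_+\rfloor$.

Suppose first that $\kappa\ge7M^{3/2}$. Take $\eta=M^{-3/2}$ and $q=\sum_{|l|<M}\{1-\hat u_\eta(l)\}\cos l\lambda$, so that $|q|\le1/3$. The density $1+u_\eta+q$ takes values in $[2/3,4/3+\pi M^{3/2}]$ and hence belongs to $\mathcal W(\kappa)$. It has the autocovariances of the alternative at all lags below $M$, so the two laws are equal.

Suppose next that $\kappa<7M^{3/2}$. Put $d=\{\pi/(\kappa-1)\}^{2/3}$, $\eta=\sqrt d/N$ and $f_0=dN+u_\eta$. Then $d\to0$, $1/N\le Kd$, and $\sup f_0/\inf f_0=\kappa$. For $n\in\mathcal N$,
\[
\Big|\frac{V_{f_0}(n)}{V^*(n)}-1\Big|\le\frac{dN+1}{n}+\frac{n^2\eta^2}{6}\le Kd .
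\]
Two normal laws with the same mean and variance ratio $y$ have Kullback--Leibler divergence $(y-1-\log y)/2$. The divergence between the laws of the data is therefore at most $KGd^2$. The hypothesis of (b) says that $d=o(\Delta)$. Together with $1/N\le Kd$, this gives $d=o(G^{-1/2})$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:semi}}]
Take $b=1$. Write the given density as $f_1+f_2$, where $f_1=\frac12\min\{|\lambda|^{-\beta},N^\beta\}$. Then $\frac12|\lambda|^{-\beta}\le f_2\le L|\lambda|^{-\beta}$.

\medskip\noindent
\emph{Step 1: raising the density at high frequencies.} Let $m=\lfloor N/2\rfloor\ge N/3$ and
\[
v=1-\frac{F_m}{m^2}-\frac{m^2-1}{3m^2}\,C_m .
\]
Since $\sum_l|l|(m-|l|)_+=(m^3-m)/3$, \eqref{eq:affine} gives $V_v(n)=0$ for $n\ge N$. Everywhere, $-2/3\le v\le5/3$. For $|\lambda|\ge24/N$, we have $v\ge1/3-\pi^2/64\ge1/6$. For $|\lambda|\le24/N$, we have $f_1\ge N^\beta/48$. Hence $\tilde f_1=f_1+N^\beta v/100$ satisfies
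\[
N^\beta/600\le\tilde f_1\le N^\beta,\qquad V_{\tilde f_1}(n)=V_{f_1}(n)\quad(n\ge N).
\]

\medskip\noindent
\emph{Step 2: removing the pole.} We show that, for some $K_2=K_2(\beta,L)$, there is an even $\tilde f_2$ with $0\le\tilde f_2\le K_2M^\beta$ that has the same coefficients as $f_2$ up to order $M$. The coefficient vectors of such functions form a convex set, which is compact by weak compactness in $L^2$. By separation, it suffices to show that
\begin{equation}\label{eq:dual}
\av{Pf_2}\le K_2M^\beta\av{P_+}
\end{equation}
for every real even trigonometric polynomial $P$ of degree at most $M$.

The de la Vall\'ee Poussin kernel $H=(F_{2M}-F_M)/M$ has $\hat H(l)=1$ for $|l|\le M$, so $P$ equals its convolution with $H$. Let $|\lambda_0|\le1/M$. For $|\lambda|\le2/M$, we have $|H(\lambda_0-\lambda)|\le4M$. For $2/M<|\lambda|\le\pi$, the distance from $\lambda_0-\lambda$ to $2\pi\mathbb Z$ is at least $|\lambda|/2$, so $|H(\lambda_0-\lambda)|\le4\pi^2/(M\lambda^2)$. Both bounds are at most $40M^{1-\beta}|\lambda|^{-\beta}$. Therefore
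\[
|P(\lambda_0)|\le80M^{1-\beta}\av{|P|f_2}.
\]
Choose $\eta\in(0,1]$ with $80L\eta^{1-\beta}\le\pi(1-\beta)/2$. Use this bound on $|\lambda|\le\eta/M$, and $f_2\le L(M/\eta)^\beta$ elsewhere, to get
\[
\av{P_+f_2}\le\tfrac12\av{|P|f_2}+L(M/\eta)^\beta\av{P_+}.
\]
Since $P=2P_+-|P|$, this is \eqref{eq:dual} with $K_2=2L\eta^{-\beta}$.

The density $\tilde f_1+\tilde f_2$ takes values in $[N^\beta/600,(1+K_2)M^\beta]$ and has the given variances for $N\le n\le M$. This proves (a).

\medskip\noindent
\emph{Step 3: four clusters.} Let clusters $1,2$ have size $N$ and clusters $3,4$ have size $M$. Then
\[
\frac{(T_3-T_4)^2/M}{(T_1-T_2)^2/N}=\frac{V(M)/M}{V(N)/N}\,\Xi,
\]
where $\Xi$ is a ratio of two independent $\chi^2_1$ variables. In $\mathcal W(\kappa)$, the factor multiplying $\Xi$ is at most $\kappa$. In $\mathcal M(\beta,L)$, $V(n)$ is of exact order $n^{1+\beta}$, by the upper bound on $F_n$ and the inequality $F_n\ge n^2/2$ for $|\lambda|\le1/n$. The factor is then at least $c(M/N)^\beta$. Reject when the statistic exceeds $\{\kappa(M/N)^\beta\}^{1/2}$. Both error probabilities tend to zero uniformly, which proves (b).
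\end{proof}

\begin{thebibliography}{99}

\bibitem[Bailey et~al.(2016)]{bailey}
Bailey, N., Kapetanios, G., Pesaran, M.H., 2016. Exponent of cross-sectional dependence: Estimation and inference. Journal of Applied Econometrics 31, 929--960.

\bibitem[Boas and Kac(1945)]{boas}
Boas, R.P., Kac, M., 1945. Inequalities for Fourier transforms of positive functions. Duke Mathematical Journal 12, 189--206.

\bibitem[Cameron and Miller(2015)]{cameron}
Cameron, A.C., Miller, D.L., 2015. A practitioner's guide to cluster-robust inference. Journal of Human Resources 50, 317--372.

\bibitem[Chudik et~al.(2011)]{chudik}
Chudik, A., Pesaran, M.H., Tosetti, E., 2011. Weak and strong cross-section dependence and estimation of large panels. The Econometrics Journal 14, C45--C90.

\bibitem[Dey et~al.(2026)]{dey}
Dey, S., Basak, G.K., Das, S., 2026. Testing cross-sectional dependence in clustered data. arXiv:2611.20009.

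\bibitem[Dickens(1990)]{dickens}
Dickens, W.T., 1990. Error components in grouped data: Is it ever worth weighting? Review of Economics and Statistics 72, 328--333.

\bibitem[Graham(2008)]{graham}
Graham, B.S., 2008. Identifying social interactions through conditional variance restrictions. Econometrica 76, 643--660.

\bibitem[Ibragimov and M\"uller(2016)]{ibragimov}
Ibragimov, R., M\"uller, U.K., 2016. Inference with few heterogeneous clusters. Review of Economics and Statistics 98, 83--96.

\bibitem[Kojevnikov and Song(2023)]{kojevnikov}
Kojevnikov, D., Song, K., 2023. Some impossibility results for inference with cluster dependence with large clusters. Journal of Econometrics 237, 105524.

\bibitem[Krein and Nudelman(1977)]{krein}
Krein, M.G., Nudelman, A.A., 1977. The Markov Moment Problem and Extremal Problems. American Mathematical Society, Providence.

\bibitem[MacKinnon et~al.(2023)]{mackinnon}
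MacKinnon, J.G., Nielsen, M.\O., Webb, M.D., 2023. Testing for the appropriate level of clustering in linear regression models. Journal of Econometrics 235, 2027--2056.

\bibitem[Manov(2020)]{manov}
Manov, A., 2020. Uniqueness of the continuation of a certain function to a positive definite function. Mathematical Notes 107.

\bibitem[Moulton(1990)]{moulton}
Moulton, B.R., 1990. An illustration of a pitfall in estimating the effects of aggregate variables on micro units. Review of Economics and Statistics 72, 334--338.

\bibitem[M\"uller(2008)]{muller}
M\"uller, U.K., 2008. The impossibility of consistent discrimination between I(0) and I(1) processes. Econometric Theory 24, 616--630.

\bibitem[Oesting et~al.(2022)]{oesting}
Oesting, M., Rapp, A., Spodarev, E., 2022. Detection of long range dependence in the time domain for (in)finite-variance time series. arXiv:2204.05608.

\bibitem[P\"otscher(2002)]{potscher}
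P\"otscher, B.M., 2002. Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. Econometrica 70, 1035--1065.

\bibitem[Smith(1938)]{smith}
Smith, H.F., 1938. An empirical law describing heterogeneity in the yields of agricultural crops. Journal of Agricultural Science 28, 1--23.

\bibitem[Solon et~al.(2015)]{solon}
Solon, G., Haider, S.J., Wooldridge, J.M., 2015. What are we weighting for? Journal of Human Resources 50, 301--316.

\bibitem[Whittle(1956)]{whittle}
Whittle, P., 1956. On the variation of yield variance with plot size. Biometrika 43, 337--343.

\end{thebibliography}

\end{document}
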